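# Prediction with Private Expert Advice: The Price of Acting on It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the $m$ experts are themselves differentially private (DP) learning algorithms, so that following advice spends privacy. Composition multiplies the privacy parameter by $m$, or by $\sqrt m$ under Gaussian DP. Jacobsen and Fawaz (2025) avoid this cost by requiring every expert to read the same locally randomized data. We determine the cost for arbitrary private experts in the central model. Over $T$ rounds, and for any target regret $R$ down to $\tilde O(\sqrt T+1/\varepsilon)$, our black-box algorithm Gap-Meta multiplies the privacy parameter by $O(\log m\cdot\log(T/R))$ under pure DP and by $O(\log m\cdot\sqrt{\log(T/R)})$ under Gaussian DP. In the high-privacy regime both factors are optimal up to constants. The pure DP lower bound applies even to algorithms that know the experts' code and may redesign their noise.

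## 1 Introduction

A forecaster who must make the same kind of decision every week rarely knows in advance which model to trust. Prediction with expert advice removes the need to choose: one can run $m$ learning algorithms side by side and earn nearly as much as the best of them, with overhead logarithmic in $m$. This is what makes online learning modular.

Jacobsen and Fawaz (2025) observed that privacy breaks this modularity. Existing private algorithms can choose an expert privately, but if the expert was trained on sensitive data, then *acting* on its advice is a further disclosure. Dividing the privacy budget among the experts degrades each of them polynomially in $m$. Their algorithm RW-Meta escapes this by making all experts post-process one stream of locally private reports. That excludes any learner whose accuracy comes from seeing the raw data.

We ask the general question: *given $m$ arbitrary private online learners, how much privacy does it cost to do as well as the best one?* For a one-time choice among private candidates, a constant factor suffices (Liu and Talwar, 2019). Online, the best learner changes over time, all learners must be monitored throughout, and one data point can change a learner's entire future. We answer the question up to constant factors (Table 1).

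**Contribution 1: Composition without Paying for Silence.** Suppose $m$ private mechanisms are questioned repeatedly, and only a few ever hand over their outputs. Theorem 2 bounds the privacy loss in terms of those few, under both pure and Gaussian DP. It needs no sensitivity assumption and only one run of each mechanism.

**Contribution 2: Private Learning from Private Learners.** Gap-Meta listens to a learner only once it comes within a fixed gap of a perturbed leader. It attains regret $R$ while hearing from $O(\log m\log(T/R))$ learners. Together with Contribution 1, this improves exponentially on the dependence on $m$ given by composition (Theorem 1).

**Contribution 3: Matching Lower Bounds.** Theorem 4 shows that the remaining cost is necessary. In particular, no noise-sharing scheme can make aggregation free for general private learners, and online selection is strictly more expensive than offline selection.

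## 2 Background and Related Work

### 2.1 Related Work

Private experts algorithms have mostly treated data-independent experts (Agarwal and Singh, 2017; Asi et al., 2023, 2024). Li, Wang and Ye (2025) need data-dependent experts and, like RW-Meta, build them all from one sanitized copy of the data.

The closest work is Asi et al. (2026). They show that polylogarithmically many distinct experts suffice for regret $\tilde O(\sqrt T)$, and deduce $\varepsilon$-DP regret $\tilde O(\sqrt T+1/\varepsilon)$ for data-independent experts. We borrow their idea that joining a rising expert earns a surplus, which pays for doubling the scale of the algorithm. Our lower bound also builds on their halving instance. Their privacy analysis needs expert totals of bounded sensitivity, which private learners do not have. We use a different admission rule to obtain sharp factors. Data-independent experts are $0$-DP learners, so their private rate is a special case of Theorem 1.

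Offline selection from private candidates was developed by Liu and Talwar (2019) and Papernot and Steinke (2022). The hidden participation probability in Theorem 2 comes from Cohen et al. (2023), who apply it to freshly run mechanisms. Repeated tests of a stored output appear in the target-charging technique of Cohen and Lyu (2023), with approximate DP guarantees. Theorem 2 allows repeated tests under pure and Gaussian DP, and with high probability drops no candidate.

### 2.2 Preliminaries

**Table 1.** Privacy parameter needed for regret $R$ against the best of $m$ learners, up to constants, in the ranges of Theorems 1 and 4.

| Learners | Final guarantee | Composition | **Gap-Meta** | Optimal among |
|---|---|---|---|---|
| $\varepsilon$-DP | pure DP | $\varepsilon m$ | $\varepsilon\log m\log(T/R)$ | all algorithms |
| $\varepsilon$-DP | Gaussian DP | $\varepsilon\sqrt m$ | $\varepsilon\sqrt{\log m\log(T/R)}$ | all algorithms |
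| $\mu$-GDP | Gaussian DP | $\mu\sqrt m$ | $\mu\log m\sqrt{\log(T/R)}$ | black-box meta-learners |

An oblivious adversary fixes gain vectors $g_1,\dots,g_T\in[0,1]^n$. *Learner* $i\in[m]$ is a randomized algorithm that reads $g_1,\dots,g_{t-1}$ and suggests a point $x_{t,i}$ of the probability simplex. Learners use independent coins. Write $G_i(t)=\sum_{s\le t}\langle x_{s,i},g_s\rangle$. We assume $m,T\ge3$.

A *black-box meta-learner* sees gains and suggestions as they arrive. Its play $x_t$ is one of the current suggestions or a fixed default action. Its regret is
$$\mathbb E\Big[\max_i G_i(T)-\sum_t\langle x_t,g_t\rangle\Big].$$

Two gain sequences are adjacent if they differ in one round. Privacy always refers to the whole output sequence. Let $P,P'$ be the output laws on adjacent inputs, and let $\Phi,\varphi$ be the standard Gaussian CDF and PDF. A mechanism is $\varepsilon$-DP if $P(A)\le e^\varepsilon P'(A)$ for all such pairs and all events $A$. It is $\mu$-Gaussian DP ($\mu$-GDP) if $\Phi^{-1}(P(A))\le\Phi^{-1}(P'(A))+\mu$.

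We use the following standard facts (Kairouz et al., 2015; Dong et al., 2019).

- Under adaptive composition, pure parameters add and Gaussian parameters add in squares. Changing $r$ rounds multiplies either parameter by $r$.
- The two notions bound the KL divergence by $\varepsilon$ and $\mu^2/2$ respectively, and $\varepsilon$-DP implies $2\varepsilon$-GDP.
- On a fixed adjacent pair, an $\varepsilon$-DP mechanism is a post-processing of $\varepsilon$-randomized response. A $\mu$-GDP mechanism is a post-processing of $\mathcal N(0,1)$ versus $\mathcal N(\mu,1)$.

A *counter* is the $\varepsilon$-DP binary tree mechanism for prefix sums of a $[0,1]$-valued stream (Dwork et al., 2010; Chan et al., 2011). As in Agarwal and Singh (2017), we pad its noise so that the error at every time, including time 0, is a sum of exactly $h=\lceil\log_2T\rceil+1$ independent Laplace variables of scale $h/\varepsilon$. By the moment generating function bound for maxima, the largest error among $m$ counters at all times has expectation at most
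$$\mathcal E=O\big(\log T\log(mT)/\varepsilon\big).$$

## 3 Prediction with Private Expert Advice

Throughout, $\Lambda=\log m\cdot\log(T/R)$. Proofs not given here appear in the appendix.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon\le1$ and $C(\sqrt T+1/\varepsilon)\log^4(mT)\le R\le T/2$. Then Gap-Meta has regret at most $R$ for any $m$ learners. Moreover:*

*(a) if the learners are $\varepsilon$-DP, its plays are $O(\varepsilon\Lambda)$-DP and $O(\varepsilon\sqrt\Lambda)$-GDP;*

*(b) if the learners are $\mu$-GDP and it is run with $\varepsilon=\mu$, its plays are $O(\mu\sqrt{\Lambda\log m})$-GDP.*

None of these bounds depends on the number of actions $n$.

### 3.1 Composition without Paying for Silence: Polling

Let $m$ parties hold outputs $\omega_1,\dots,\omega_m$ of mechanisms run on the same data with independent coins. Draw a secret number $p$, which equals 1 with probability $1-\beta$ and is otherwise uniform on $[0,1]$. Each party is secretly *awake* with probability $p$, independently. In particular, everyone is awake with probability at least $1-\beta$.

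A coordinator with no other access to the data adaptively issues a bounded number of *polls* $(i,B)$. Party $i$ answers yes, and hands over $\omega_i$, if it is awake and $\omega_i\in B$. Otherwise it answers no, and it may be polled again. The *transcript* consists of the coordinator's coins and everything it receives.

**Theorem 2.** *Suppose the coordinator always stops after at most $q$ yes answers, and let $N=5(q+1)+2\log(1/\beta)$.*

*(a) If each $\omega_i$ is $\varepsilon$-DP, the transcript is $2N\varepsilon$-DP and $O(\varepsilon\sqrt N)$-GDP.*

*(b) If each $\omega_i$ is $\mu$-GDP, the transcript is $O(\mu\sqrt{N\log m})$-GDP.*

Silence is informative only when many parties were expected to speak. In that case an observer attributes it to a small value of $p$, so it says little about the data.

### 3.2 Private Learning from Private Learners: Gap-Meta

Each learner $i$ gets a counter for $G_i$. Its *score* starts at $\hat G_i(0)=0$, and $\hat G_i(t)$ is the counter's output projected onto $[\hat G_i(t-1),\hat G_i(t-1)+1]$. Thus scores have increments in $[0,1]$. Since $G_i$ does too, induction shows that $|\hat G_i-G_i|$ never exceeds the counter's largest error.

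Given an integer $J\ge1$, set
$$\ell=\log(2m),\quad k=\lceil6\ell\rceil+1,\quad K=120k,\quad u_0=\max(2,\,4^{-J}T/\ell),\quad \eta=\sqrt{JK\log K/T}.$$

*Private Hedge* on a pool of learners starts a fresh counter for each member's rewards. In each round it follows a member with probability proportional to $\exp(\eta\cdot\text{counter value})$. Below, "time $t$" means after $t$ rounds.

> **Algorithm 1: Gap-Meta**
>
> Draw the awake learners with $\beta=2^{-J}$ and set $u=u_0$. Run at most $8J$ consecutive phases. A phase starting at time $t_0$ proceeds as follows.
>
> Empty the pool and clear all marks. Draw $Z_1,\dots,Z_m$ i.i.d. standard exponential, conditioned on $\max_iZ_i\le\ell$. Put $Y_i(t)=\hat G_i(t)-\hat G_i(t_0)+uZ_i$. For $t=t_0,t_0+1,\dots$:
>
> 1. If $t=T$, halt.
> 2. If $t=t_0$, let $M=u\max_iZ_i$. Otherwise let $M$ be the largest $Y_j(t)$ in the pool ($+\infty$ if the pool is empty).
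> 3. One at a time, admit to the pool each awake learner with $Y_i(t)>M-u$. As soon as the pool has size $K$, the phase *fails*: set $u\gets\max(u/2,u_0)$ and end it.
> 4. If one member's $Y_i(t)$ exceeds every other member's by at least $u$, mark it. If $k$ members are marked, the phase *succeeds*: set $u\gets2u$ and end it.
> 5. If the pool or the marks changed, restart Private Hedge on the pool. Play round $t+1$ with Private Hedge.
>
> Play the default action if the pool is empty or the phases are used up.

#### 3.2.1 Utility Analysis

Fix the suggestions and scores, and suppose everyone is awake. Within a phase, write $M(t)=\max_iY_i(t)$. Call learner $i$

- *close* at time $t$ if $Y_i(t)>\max_{j\ne i}Y_j(t)-u$;
- *clear* at time $t$ if $Y_i(t)\ge\max_{j\ne i}Y_j(t)+u$.

Increments lie in $[0,1]$ and $u\ge2$, so a leader at time $t>t_0$ was already close at time $t-1$. By induction, step 2 computes $M(t)$. Until the phase ends, the pool therefore consists of the learners that have been close, and the marked learners are those that have been clear.

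The first lemma says that a learner who gets close has a constant chance of getting clear. It uses the memorylessness of exponential perturbations, as in Kalai and Vempala (2005).

**Lemma 1.** *Given the earlier phases, each phase fails with probability at most $1/8$.*

*Proof.* First ignore the cap $K$ and the conditioning on $\max_iZ_i$. Let $\tau$ be the first time by which $k$ distinct learners have been clear, or $T$ if there is no such time. At most one learner is clear at a time, so at most $k$ have been clear by $\tau$. Define $\tau_i$ in the same way with learner $i$ deleted, and put
$$\Theta_i=\max_{t_0\le t\le\tau_i}\Big(Y_i(t)-\max_{j\ne i}Y_j(t)\Big).$$
This is $uZ_i$ plus a quantity independent of $Z_i$. Hence $\mathbb P[\Theta_i>-u]\le e^2\,\mathbb P[\Theta_i\ge u]$.

If $\Theta_i\le-u$, then $i$ is not close up to time $\tau_i$, and so does not affect who is clear. Thus $\tau=\tau_i$, and $i$ has not been close by $\tau$.

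If $\Theta_i\ge u$, let $t\le\tau_i$ be the first time $i$ is clear. Every learner clear before $t$ is also clear with $i$ deleted, so there are fewer than $k$ of them. Thus $t\le\tau$, and $i$ has been clear by $\tau$.

Summing over $i$, the expected number of learners that have been close by $\tau$ is at most $e^2k$. Failure requires this number to reach $K$. The event $\max_iZ_i\le\ell$ has probability at least $1/2$, so Markov's inequality bounds the failure probability by $2e^2k/K<1/8$. ∎

The restarts of Private Hedge cut a phase into at most $2K$ *segments*. The *value* of a segment is the largest score increase over that segment among the members of its pool. The *surplus* of a phase is the total value of its segments, minus the largest score increase of any of the $m$ learners over the phase.

**Lemma 2.** *Every phase has surplus at least $-\ell u$. A successful phase has surplus at least $2\ell u$ and lasts at least $12\ell u$ rounds.*

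Each success therefore pays for doubling $u$, and there is room for only $2J$ net doublings. This gives the regret bound.

**Theorem 3.** *For $\varepsilon\le1$, the regret of Gap-Meta is*
$$O\Big(2^{-J}T+\sqrt{TJ\log m\log\log m}+\frac{J\log m\,\log T\,\log(mT)}{\varepsilon}\Big).$$

#### 3.2.2 Privacy Analysis

*Proof of Theorem 1.* Take $J=\lceil\log_2(C'T/R)\rceil$ for a large enough constant $C'$. Theorem 3 then gives regret at most $R$.

Let $\omega_i$ consist of learner $i$'s suggestions and scores over all $T$ rounds. Given the suggestions, changing one gain vector changes one input of the counter. By composition, $\omega_i$ is $2\varepsilon$-DP in case (a) and $\sqrt5\mu$-GDP in case (b). The $\omega_i$ use independent coins.

Steps 1–4 form a polling protocol. The $Z_i$ are the coordinator's coins, and steps 2 and 4 use only these coins and the $\omega_j$ of admitted learners. Step 3 is a sequence of polls, where a learner that said yes in an earlier phase need not be asked again. These steps never use the output of Private Hedge. Theorem 2 therefore applies with $q=8JK$ and $N=O(J\log m)=O(\Lambda)$.

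The transcript determines all segments, their pools, and the suggestions of pool members. Given the transcript, one gain vector affects one input of at most $K$ Hedge counters. Together those counters are $K\varepsilon$-DP and $2\varepsilon\sqrt K$-GDP. The plays are a post-processing of the transcript and these counters. Since $K=O(\Lambda)$, composition finishes the proof. ∎

## 4 Lower Bounds

**Theorem 4.** *There is an absolute constant $m_0$ such that the following holds with $n=2m+1$ actions. Let $1\le R\le T/800$, $m\ge\max(m_0,\log^4(T/R))$ and $18/T\le\varepsilon\le1/\Lambda$.*

*(a) There are $m$ fixed $\varepsilon$-DP learners with the following property. Take any online algorithm whose expected gain is at least $\max_i\mathbb E\,G_i(T)-R$ on every input. If it is $\varepsilon'$-DP then $\varepsilon'=\Omega(\varepsilon\Lambda)$. If it is $\mu'$-GDP then $\mu'=\Omega(\varepsilon\sqrt\Lambda)$.*

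*(b) Let $\mu=\varepsilon$. If a black-box meta-learner has regret at most $R$ and is $\mu'$-GDP for every family of $m$ $\mu$-GDP learners, then $\mu'=\Omega(\mu\sqrt{\Lambda\log m})$.*

The algorithm in part (a) need not run the learners at all. Each learner spends its budget on a different secret, and matching the best learner forces the algorithm to reveal $\Omega(\Lambda)$ of these secrets. Even regret $T/800$ costs a factor $\Omega(\log m)$.

**Conclusion.** Private online learners can be combined as black boxes with nearly the non-private regret. The privacy cost of acting on their advice is logarithmic in their number, and in general it cannot be removed.

## A Appendix

### A.1 Complexity Analysis

Gap-Meta runs each learner once. Beyond that, it uses $O(m(n+\log T))$ operations per round and $O(m)$ per phase.

### A.2 Limitations and Future Work

Gap-Meta needs a trusted curator, which RW-Meta does not. Its privacy and regret guarantees are for oblivious adversaries. We have not optimized the constants or the logarithms in the regret, and for small $m$ plain composition is better.

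Theorem 4(b) covers only black-box meta-learners. For GDP learners and unrestricted algorithms, part (a) leaves a gap of $\sqrt{\log m}$.

### A.3 Proof of Theorem 2

If $\mathbb P[A]=e^{-D}$, then Jensen's inequality gives, for any random variable $V$,
$$\mathbb E[V\mid A]\le D+\log\mathbb E\,e^V.\tag{1}$$

**Lemma 3.** *Fix any laws for the independent $\omega_i$. Let $\zeta_i$ be a mean-zero function of $\omega_i$ with values in an interval of length $a$. For every transcript event $A$ of probability $e^{-D}$,*
$$\Big|\mathbb E\Big[\sum_i\zeta_i\,\Big|\,A\Big]\Big|\le a\min\big(N,\,5\sqrt{ND}\big).$$

*Proof.* **First bound.** Condition on a transcript with $s\le q$ yes answers. For each party $j$ that never said yes, let $B_j$ be the union of the sets it was asked about and $h_j$ the prior probability of $B_j$. Put $H=\sum_jh_j$.

Given $p$ as well, these parties are independent, and each is conditioned on being asleep or outside $B_j$. Since $|\mathbb E[\zeta_j\mathbf 1_{B_j}]|\le ah_j(1-h_j)$, the conditional mean of $\zeta_j$ has absolute value
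$$\frac{p\,|\mathbb E[\zeta_j\mathbf 1_{B_j}]|}{1-ph_j}\le aph_j.$$
The parties that said yes contribute at most $aq$. It remains to bound the posterior mean of $pH$.

The posterior of $p$ is its prior reweighted by $p^sQ(p)$, where $Q(p)=\prod_j(1-ph_j)$. Note that $-Q'\ge HQ$. Integration by parts gives
$$H\int_0^1p^{s+1}Q\,dp\le-\int_0^1p^{s+1}Q'\,dp\le(s+1)\int_0^1p^sQ\,dp.$$
So the continuous part of the posterior contributes at most $s+1$.

For the atom at 1, the same differential inequality gives $Q(p)\ge Q(1)e^{H/2}$ for $p\le1/2$. Hence $\int_0^1p^sQ\,dp\ge4^{-s-1}Q(1)e^{H/2}$. The atom thus has posterior probability at most $\min(1,e^{c-H/2})$, where $c=\log(1/\beta)+(s+1)\log4\ge1$. Since $He^{-H/2}$ decreases for $H\ge2$, the atom contributes at most $2c$. Finally, $q+(s+1)+2c\le N$.

**Second bound.** Reveal $p$ and the coordinator's coins, and then the answers one at a time. Consider the Doob martingale of $\sum_i\zeta_i$. It starts at 0; call its final value $W$. The parties stay conditionally independent, so a poll changes only the conditional mean of the polled party.

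Take a poll with conditional probability $r$ of a yes, and let $\Delta$ be the martingale increment. Then $|\Delta|\le a$ always. After a no we have $|\Delta|\le ar$, because the old mean is the $(r,1-r)$ average of the means given yes and given no. Thus $\mathbb E\Delta^2\le2a^2r$. For $x=|\lambda|a\le1/4$,
$$\mathbb E\exp\big(\lambda\Delta-4x^2\mathbf 1_{\rm yes}\big)\le1+2x^2r-(1-e^{-4x^2})e^{-x}r\le1.$$
There are at most $N$ yes answers, so $\mathbb E\,e^{\lambda W}\le e^{4\lambda^2a^2N}$.

If $0<D\le N$, apply (1) to $\lambda W$ with $\lambda=\pm\sqrt{D/N}/(4a)$. This gives $|\mathbb E[W\mid A]|\le5a\sqrt{ND}$, and $\mathbb E[W\mid A]=\mathbb E[\sum_i\zeta_i\mid A]$. The case $D=0$ is trivial, and for $D>N$ the first bound is the smaller one. ∎

To prove the theorem, fix adjacent inputs. By the last fact in Section 2.2, we may take $\omega_i=(X_i,U_i)$ with $U_i$ data-independent, since revealing this pair only enlarges the transcript. The $X_i$ are i.i.d. from a family indexed by $\theta$, whose endpoints correspond to the two inputs:

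- in case (a), $X_i\in\{\pm1\}$ with $\mathbb P_\theta[X_i=x]\propto e^{\theta x}$ and $\theta\in[-\varepsilon/2,\varepsilon/2]$;
- in case (b), $X_i\sim\mathcal N(\theta,1)$ with $\theta\in[0,\mu]$.

For a transcript event $A$, let $f(\theta)=\mathbb P_\theta[A]$. The laws are mutually absolutely continuous, so we may assume $0<f<1$. With $\zeta_i=X_i-\mathbb E_\theta X_i$, differentiating the density gives
$$f'(\theta)/f(\theta)=\mathbb E_\theta\Big[\sum_i\zeta_i\,\Big|\,A\Big].$$
In case (a), Lemma 3 with $a=2$ gives $|(\log f)'|\le2N$. Integrating over $\theta$ proves $2N\varepsilon$-DP.

For the GDP claims we bound $|(\Phi^{-1}\circ f)'|$ at each $\theta$. Complementing $A$ if needed, assume $f=e^{-D}\le1/2$. On this range $\varphi(\Phi^{-1}(f))=\Omega(f\sqrt D)$, so
$$|(\Phi^{-1}\circ f)'|=O\big(|f'/f|/\sqrt D\big).\tag{2}$$
In case (a) this is $O(\sqrt N)$ by Lemma 3, and integrating gives the claim.

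In case (b), clip each $\zeta_i$ to $[-b,b]$, where $b^2=2\max(\log m,D/N)$. The clipped variables have mean zero, so Lemma 3 applies to them with $a=2b$. The remainders satisfy
$$\mathbb E\,e^{b(|\zeta_i|-b)_+}\le1+2e^{-b^2/2}\le1+2/m.$$
By (1), their absolute values have total conditional mean at most $(D+2)/b$. Using $D\ge\log2$,
$$|f'/f|\le2b\min\big(N,5\sqrt{ND}\big)+(D+2)/b=O\big(\sqrt{ND\log m}\big).$$
Substituting into (2) and integrating finishes the proof. ∎

### A.4 Proof of Lemma 2

For segment boundaries $a\le b$ of the phase, let $V[a,b]$ be the total value of the segments between them. The pool only grows, so
$$V[a,b]\ge Y_j(b)-Y_j(a)\quad\text{for every $j$ in the pool at time $a$.}\tag{3}$$
The leader at the end of a segment was close one step earlier, so it belongs to that segment's pool. Applying (3) to it and summing over segments gives
$$V[a,b]\ge M(b)-M(a).\tag{4}$$
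If the phase ends at time $t_1$, then $M(t_0)\le\ell u$ and $M(t_1)\ge\max_i(\hat G_i(t_1)-\hat G_i(t_0))$. This proves the first claim.

Now let $a<b$ be consecutive times at which a new learner is marked, and let $j$ be the one marked at $b$. Let $a'$ be the later of $a$ and the time $j$ was admitted. All three times are segment boundaries.

We claim that $Y_j(a')\le M(a')-u+1$. If $a'=a$, this holds because another learner is clear at $a$. Otherwise it holds because $j$ was not close at $a'-1$. Using (4) on $[a,a']$ and (3) on $[a',b]$, with $Y_j(b)=M(b)$,
$$V[a,b]\ge M(b)-M(a)+u-1.$$
A successful phase contains $k-1$ such intervals. Its surplus is therefore at least $(k-1)(u-1)-\ell u\ge2\ell u$.

On each interval, $j$ moves from at least $u$ behind the previously marked learner to at least $u$ ahead of it. This takes at least $2u$ rounds, so the phase lasts at least $2u(k-1)\ge12\ell u$ rounds. ∎

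### A.5 Proof of Theorem 3

Suppose everyone is awake, which happens with probability at least $1-2^{-J}$. By Lemma 2, the scale after a success is at most $T/(6\ell)\le4^Ju_0$. Hence successes never outnumber failures by more than $2J$. If all $8J$ phases end before time $T$, then at least $3J$ of them failed. By Lemma 1 and the Azuma–Hoeffding inequality, this has probability at most $e^{-J}$. The two bad events contribute $O(2^{-J}T)$ to the regret. Assume from now on that neither occurs.

By Lemma 2, a phase that takes the scale from $u$ to $u'$ has surplus at least $2\ell(u'-u)-\ell u_0$. The term $\ell u_0$ covers a failure at $u=u_0$. The final phase has surplus at least $-\ell u$. Telescoping shows that the total value of all segments is at least
$$\max_i\hat G_i(T)-8J\ell u_0,\qquad\text{where }8J\ell u_0=O(J\log m+2^{-J}T).$$
There are at most $16JK$ segments. Replacing scores by true gains, both in the values and in the benchmark, therefore costs $O(JK\mathcal E)$ in expectation.

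Finally, condition on the suggestions, segments and pools, none of which depends on Private Hedge. Within a segment, the vector of counter errors has the same law in every round. The expected reward is thus unchanged if we use one draw $\nu$ of this vector throughout the segment (Agarwal and Singh, 2017). The result is ordinary Hedge with initial weights $e^{\eta\nu_i}$. Over $L$ rounds, its regret to the best pool member is at most
$$(\log K)/\eta+\eta L/8+2\|\nu\|_\infty.$$
Summing over segments gives $O(\sqrt{TJK\log K}+JK\mathcal E)$ in expectation. Since $K=O(\log m)$, the theorem follows. ∎

### A.6 Proof of Theorem 4

The actions are $(i,+)$ and $(i,-)$ for $i\in[m]$, together with the default action. By sampling from $x_t$, we may assume that the algorithm plays single actions. Unless specified otherwise, learners suggest the default action and actions pay 0.

**The game.** Let $S=\lfloor\log_{800}(T/R)\rfloor$ and $d=\lfloor\frac14\log_2m\rfloor$. Then $Sd=\Omega(\Lambda)$, $Sd\le\Lambda\le1/\varepsilon$ and $S2^d\le\sqrt m$. Let $w$ be the least multiple of $Sd$ that is at least $8/\varepsilon$, so $w\le9/\varepsilon$. Let $b=\lfloor T/(2w)\rfloor$, so $T/4\le bw\le T/2$.

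The game lasts $bw$ rounds, split into $S$ stages of $d$ equal epochs each. A *label* is a pair $(s,y)$ with $s\in[S]$ and $y\in\{0,1\}^d$. Draw independent uniform strings $\xi_1,\dots,\xi_S\in\{0,1\}^d$. In epoch $e\in\{0,\dots,d-1\}$ of stage $s$:

- the *alive* labels are those $(s,y)$ for which $y$ agrees with $\xi_s$ in the first $e$ bits;
- an alive label is *doomed* if it disagrees with $\xi_s$ in bit $e+1$.

Certain actions of learners with alive labels will pay $100^{s-S}$. The most that can be earned in stage $s$ is then $\Gamma_s=100^{s-S}bw/S\ge200R$. We use two observations.

**(i)** Each label is doomed in at most one epoch. Given the gains and plays so far, and any randomness other than $\xi$, an alive label is doomed with probability exactly $1/2$.

**(ii)** Suppose at most 1 can be earned before the game. Suppose also that for each $s$, the benchmark is at least $0.99\Gamma_s$ when all gains after stage $s$ are set to zero. An online algorithm behaves identically through stage $s$ on the truncated and full inputs. Its expected gain in stage $s$ is therefore at least
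$$0.99\Gamma_s-\Gamma_s/99-1-R\ge0.96\Gamma_s.$$
So if $p_t$ is the probability that it plays a paying action in round $t$, the average of $p_t$ over the game is at least $0.96$.

**Part (a).** Assign one learner to each label, and draw uniform signs $\kappa\in\{\pm1\}^{m\times b}$. The game is preceded by $b$ blocks of $w$ rounds. In block $r$, each action $(i,\kappa_{ir})$ pays $1/T$. Each game round has an index $r(t)$ that cycles through $[b]$. Its paying actions are $(i,\kappa_{i,r(t)})$ for the alive learners $i$.

For each block $r$, learner $i$ sums $\operatorname{sign}(g_t(i,+)-g_t(i,-))$ over the block, adds Laplace noise of scale $2/\varepsilon$, and takes the sign $\hat\kappa_{ir}$. In game round $t$ it suggests $(i,\hat\kappa_{i,r(t)})$. This rule is $\varepsilon$-DP on all inputs, and its definition involves neither $\kappa$ nor $\xi$. On our inputs it errs with probability $\frac12e^{-\varepsilon w/2}<0.01$. The learner with label $(s,\xi_s)$ is alive throughout stage $s$, so (ii) applies.

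If the algorithm plays $(i,\sigma)$ in round $t$ and $i$ is doomed, let $\psi_t=\sigma\kappa_{i,r(t)}$. Otherwise let $\psi_t=0$. By (i), $\mathbb E\psi_t\ge\frac12(2p_t-1)$. Define
$$\Psi_r=\frac{Sd}{w}\sum_{t:\,r(t)=r}\psi_t.$$
By (ii), some $r$ has $\mathbb E\Psi_r\ge0.46\,Sd$. Fix this $r$.

We can write $\Psi_r=\sum_iv_i\kappa_{ir}$, where $v$ depends only on $\xi$ and the plays. Index $r$ occurs $w/(Sd)$ times per epoch, so each epoch contributes to $v$ a vector of $\ell_1$ norm at most 1. By (i), these vectors have disjoint supports. Hence $\|v\|_2^2\le Sd$.

Let $P$ be the joint law of $\xi$, $\kappa$ and the plays. Let $P'$ be their joint law when the algorithm's input is built with column $r$ of $\kappa$ replaced by all ones. Under $P'$ that column is independent of $v$, so $\mathbb E_{P'}e^{\lambda\Psi_r}\le e^{\lambda^2Sd/2}$. The variational formula for KL divergence gives
$$\mathrm{KL}(P\|P')\ge\sup_{\lambda\ge0}\,(0.46\lambda-\lambda^2/2)\,Sd\ge Sd/10.$$
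For fixed $\xi$ and $\kappa$, the two inputs differ in at most $2w\le18/\varepsilon$ rounds. Group privacy bounds the same divergence by $18\varepsilon'/\varepsilon$ under pure DP, and by $(18\mu'/\varepsilon)^2/2$ under GDP. Both claims follow.

**Part (b).** Assign $\lfloor\sqrt m\rfloor$ learners to each label. The first gain vector is either all ones or all zeros, and the game starts in round 2. Both actions of every alive learner pay. On any input, let $\theta=1$ if $g_1$ is all ones, and $\theta=-1$ otherwise.

Learner $i$ has a hard-wired mask $\kappa_i\in\{\pm1\}$ and draws $X_i\sim\mathcal N(\theta\mu/2,1)$, which is $\mu$-GDP. Call it *lucky* if $|X_i|\ge a$, where $a=\frac12\sqrt{\log m}$. A lucky learner suggests $(i,\kappa_i\operatorname{sign}X_i)$ from round 2 on. We draw the masks uniformly at random.

The probability of being lucky is at least $2\Phi(-a)=\Omega(m^{-1/4})$. For large $m_0$, any given label therefore has a lucky learner with probability at least $0.99$, and (ii) applies. Let $F$ be the set of learners whose actions the meta-learner ever plays. All of them are lucky. By (i), $F$ contains a learner doomed in a given epoch with probability at least half the average of $p_t$ over that epoch. Different epochs give different learners, so $\mathbb E|F|\ge0.48\,Sd$.

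Given $\theta$ and the set of lucky learners, the masks make the suggestions independent of the signs of the $X_i$. So given $\theta$ and $F$, the signs $(\operatorname{sign}X_i)_{i\in F}$ are i.i.d. Each equals $\theta$ with a probability $\rho$ that does not depend on $\theta$ and satisfies $\rho/(1-\rho)\ge e^{\mu a}$. By the chain rule, the KL divergence between the laws of $(F,(\operatorname{sign}X_i)_{i\in F})$ under $\theta=1$ and $\theta=-1$ is at least
$$0.48\,Sd\cdot(2\rho-1)\log\frac{\rho}{1-\rho}\;\ge\;0.48\,Sd\cdot\mu a\tanh(\mu a/2)=\Omega(\mu^2\Lambda\log m),$$
where we used $\mu a\le1$.

Both $F$ and these signs can be computed from the plays and the masks. For each fixed $\xi$ and $\kappa$ the two inputs are adjacent, so the divergence is at most $\mu'^2/2$. This proves (b). ∎
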